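# Joint Object Matching from Computed Maps: Sharp Thresholds for Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint matching turns noisy maps between pairs of objects into a globally consistent collection. The semidefinite program MatchLift is known to succeed even when almost all input maps are wrong, provided that the wrong maps are independent outliers. In applications the maps are computed from the objects, so their errors are dependent. We ask whether dense error correction survives this dependence.

We answer the question for $n$ Gaussian perturbations of a template of $m$ points in high dimension. Pairs are matched by an arbitrary label-invariant rule applied to their inner products, in a regime where each map is barely better than a random guess. MatchLift is exact precisely when two conditions hold, each with a sharp constant. First, an explicit signal-to-noise ratio must exceed $4\log n$. The matcher enters it through a single number, whose effect vanishes when there are many objects. Second, the template must admit a distance-nonincreasing map onto the vertices of a simplex whose altitudes satisfy $\sum_s h_s^{-2}<1$. This condition involves neither the matcher nor $n$, and it is caused by the relaxation. With many objects and $m=n^{o(1)}$, the unrelaxed program, given only the maps, attains the threshold of an oracle that knows the template.

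## 1 Introduction

Collections of images or shapes are often matched in two stages. A pairwise algorithm is first run on pairs of objects, and a joint algorithm then reconciles the resulting maps. For the second stage, Chen, Guibas and Huang [1] proposed the convex program MatchLift. They proved that it recovers the ground truth when only a fraction of about $\log^2 n/\sqrt n$ of the inputs is correct, and concluded that enough objects can compensate for inputs of any quality.

Their algorithm accepts the output of any pairwise matcher, but their theorem concerns maps corrupted independently of one another. The difference raises three questions.

1. **Dependent Errors.** A deterministic matcher produces $\binom n2$ maps from $n$ objects, and a distortion of one object affects every map involving it. Can dense errors of this kind be corrected?
2. **Choice of Matcher.** A map retains little of the data it was computed from. How much is lost, and how does the loss depend on the matcher?
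3. **Value of More Objects.** Is there an obstruction to MatchLift that additional objects do not remove?

### 1.1 Contributions

We study these questions for fully similar objects with Gaussian descriptors.

1. **Threshold.** We determine when MatchLift is exact, with sharp constants, for general templates and matchers (Theorem 1). To our knowledge, this is the first guarantee for MatchLift on computed maps that are almost entirely wrong.
2. **Obstruction.** We identify a geometric quantity, the *crowding* of the template, that limits MatchLift for every matcher. For equidistant points the transition is abrupt: the solution passes from being exact to putting vanishing weight on the true correspondences (Theorem 2).
3. **Information.** With many objects and $m=n^{o(1)}$, replacing the descriptors by pairwise maps does not change the threshold for exact recovery (Theorem 3).

### 1.2 Prior Art

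- **Joint Matching.** MatchLift extends the relaxation of Huang and Guibas [2]. Later guarantees under dense errors, such as [3, 4, 5], also assume independence across pairs. Deterministic guarantees [2, 6] allow dependence but need many correct inputs. In our regime a typical map gets about one correspondence right.
- **Matching from Descriptors.** The two-object problem is treated in [7], and the problem with several views in [8, 9, 10]. The joint procedures in these works read the descriptors. Relaxations for multireference alignment [11, 12] also face noise shared between pairs, but they receive the full table of pairwise scores.
- **Gaussian Mixtures.** Ndaoud [13] and Chen and Yang [14] found sharp recovery thresholds, the latter for relaxed $K$-means with $K\lesssim\log n/\log\log n$. Our first condition has the same form as theirs. For larger $K$, the sufficient condition in [15] asks for squared separation of order at least $K$. Failure of a relaxation for many communities was shown for block models in [16]. Two-cluster recovery from thresholded inner products is studied in [17, 18].
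- **Kernel Matrices.** We borrow the idea of isolating the first Hermite component of a kernel from Cheng and Singer [19]. Our efficiency of a matcher is the matrix analogue of a ratio used for quantized kernels in [20]. Those kernels act entrywise, whereas each output entry of a matcher may depend discontinuously on all $m^2$ scores.

### 1.3 Organization

Section 2 sets up the problem. Section 3 recalls MatchLift and introduces the two quantities that govern it. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Terminology

- **Template.** A matrix $\mu\in\mathbb R^{m\times d}$ with $m\ge2$ distinct rows $\mu_s$. We put $\Delta_{st}=\|\mu_s-\mu_t\|$, $\Delta_s=\min_{t\ne s}\Delta_{st}$ and $\Delta=\min_s\Delta_s$.
- **Object.** A matrix $Y_i\in\mathbb R^{m\times d}$ whose rows are noisy copies of the rows of $\mu$, reordered by an unknown permutation matrix $\Pi_i$.
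- **Matcher.** A measurable, possibly randomized rule $F$ that sends a score matrix $S\in\mathbb R^{m\times m}$ to a doubly substochastic matrix. It must ignore labels: for almost every $S$ and all permutation matrices $\Pi,\Pi'$,
$$F(\Pi S\Pi')\overset{\rm law}=\Pi F(S)\Pi',\qquad F(S^\top)\overset{\rm law}=F(S)^\top .$$

The basic example is the *assignment matcher* $F(S)=\arg\max_\Pi\langle\Pi,S\rangle$, which on inner products minimizes the total squared distance. Greedy matching, mutual best matches, ratio tests on the scores and Sinkhorn scaling also qualify. A matcher may return a partial or empty map.

### 2.2 Input and Output

The input consists of the blocks
$$X^{\rm in}_{ij}=F(S_{ij}),\qquad S_{ij}=Y_iY_j^\top/\sqrt d\qquad(i<j),$$
with $X^{\rm in}_{ji}=(X^{\rm in}_{ij})^\top$. Any internal randomness of $F$ is independent across pairs. The desired output is the block matrix $X^{\rm gt}$ with $X^{\rm gt}_{ij}=\Pi_i\Pi_j^\top$.

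We write $P=I_m-\frac1m\mathbf 1\mathbf 1^\top$ and call an $m\times m$ matrix $H$ *centered* if $H=PHP$. The operator norm is $\|\cdot\|$, the entrywise $\ell_1$ norm is $\|\cdot\|_1$, and $D^+$ is the pseudoinverse of $D$.

## 3 Methodology

### 3.1 MatchLift

The program of [1] is
$$\text{maximize }\ \sum_{i\neq j}\langle X^{\rm in}_{ij},X_{ij}\rangle-\lambda\langle\mathbf 1\mathbf 1^\top,X\rangle\quad\text{subject to}\quad X_{ii}=I,\quad X\ge0,\quad\begin{bmatrix}m&\mathbf 1^\top\\ \mathbf 1&X\end{bmatrix}\succeq0 .$$
The last constraint is equivalent to $X\succeq\frac1m\mathbf 1\mathbf 1^\top$.

Write the lifted matrix as the Gram matrix of vectors $w$ and $u_{i,s}$. Then $\|\sum_su_{i,s}-w\|^2=m-2m+m=0$, so every feasible block $X_{ij}$ is doubly stochastic. Hence $\lambda$ plays no role for fully similar objects, and the input matters only through $PX^{\rm in}_{ij}P$.

### 3.2 Efficiency of a Matcher

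Let $\Phi(S)=PF(S)P$, and let $Z$ be an $m\times m$ standard Gaussian matrix. Define
$$\kappa=\frac{\mathbb E\langle\Phi(Z),Z\rangle}{(m-1)^2},\qquad v=\frac{\mathbb E\|\Phi(Z)\|_F^2}{(m-1)^2},\qquad \eta=\frac{\kappa^2}{v}.$$
We assume $\kappa>0$, meaning that the matcher has some preference for high scores, and call $\eta$ its *efficiency*. Cauchy–Schwarz and $\|\Phi\|\le1$ give $\kappa^2\le v\le1/(m-1)$, so $\eta\le 1$.

**Remark 1.** For the assignment matcher, $\eta=(\mathbb E\max_\Pi\langle\Pi,Z\rangle)^2/(m-1)^3$. This equals $2/\pi$ for $m=2$ and is asymptotic to $2\log m/m$. The sampling and outliers of [1] can be built into $F$. If each pair is observed with probability $p_{\rm obs}$, and its assignment is replaced by a uniform permutation with probability $1-p_{\rm true}$, then $\eta$ is multiplied by $p_{\rm obs}p_{\rm true}^2$.

### 3.3 Crowding of a Template

Call $D\in\mathbb R^{m\times m}$ *admissible* if $D\succeq0$, its kernel is spanned by $\mathbf 1$, and
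$$D_{ss}+D_{tt}-2D_{st}\le\Delta_{st}^2\quad\text{for all }s,t .$$
The *crowding* of the template is
$$\Gamma=\min\{\operatorname{tr}D^+:\ D\text{ admissible}\}.$$
An admissible $D$ is the Gram matrix of a centered simplex whose edges are no longer than the corresponding template distances. The matrix $D^+$ is the Gram matrix of the gradients of its barycentric coordinates. Thus $\operatorname{tr}D^+=\sum_sh_s^{-2}$, where the $h_s$ are the altitudes of the simplex.

**Lemma 1.** *The minimum is attained, and $\sum_s\Delta_s^{-2}\le\Gamma\le2\sum_s\Delta_s^{-2}$. At a minimizer $D$, the matrix $\Lambda=(D^+)^2$ is the Laplacian of a graph with nonnegative weights, and $\langle\Lambda,\mu\mu^\top\rangle=\Gamma$. If all $\Delta_{st}$ equal $\Delta$, then $D=\frac{\Delta^2}2P$ is a minimizer and $\Gamma=2(m-1)/\Delta^2$.*

*Proof.* See Appendix C.1. ∎

## 4 Theoretical Guarantees: Exact Recovery

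### 4.1 Randomized Model

The objects are $Y_i=\Pi_i(\mu+G_i)$, where $G_1,\dots,G_n$ are independent standard Gaussian matrices. All parameters may depend on $n$, and "w.h.p." means with probability tending to one as $n\to\infty$.

Let $L=\max\{m,\ \log n,\ 1/\kappa,\ \max_s\|\mu_s\|/\Delta\}$. For a sufficiently large absolute constant $c_0$, we assume
$$\log n\le\Delta^2\le\sqrt d\,/L^{c_0},\qquad n\ge L^{c_0}.\tag{1}$$
We also assume one of two regimes:

- **(I)** $m$ and $F$ do not depend on $n$.
- **(II)** $n\ge md/\kappa^2$. Here $m$ may grow, up to a small power of $d$.

**Remark 2.** The upper bound on $\Delta^2$ places us in the setting of dense errors. By Lemma 2(a) below, the assignment matcher then finds $1+o(1)$ correct correspondences on average, while a uniform permutation finds one. The lower bound on $\Delta^2$ excludes only instances that no method can solve, by Theorem 3(b).

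### 4.2 Main Theorem: Sharp Thresholds

Define
$$\mathrm{SNR}=\frac{\Delta^4}{\Delta^2+2d/(\eta n)} .$$

**Theorem 1 (Exact Matching from Computed Maps).** *Consider the above model and fix $\varepsilon\in(0,1)$.*

*(a) If $\mathrm{SNR}\ge(4+\varepsilon)\log n$ and $\Gamma\le1-\varepsilon$, then w.h.p. $X^{\rm gt}$ is the unique solution of MatchLift.*

*(b) If $\mathrm{SNR}\le(4-\varepsilon)\log n$ or $\Gamma\ge1+\varepsilon$, then w.h.p. $X^{\rm gt}$ is not a solution of MatchLift.*

*Proof.* See Appendix A. ∎

In regime (II) we have $\mathrm{SNR}=(1-o(1))\Delta^2$. For equidistant points the threshold is therefore
$$\Delta^2=\max\{4\log n,\ 2m\}$$
for every matcher. Below the second term the failure is complete.

**Theorem 2 (Collapse).** *In the above model, suppose that all $\Delta_{st}$ equal $\Delta$ and that $\Delta^2\le(2-\varepsilon)m$ for a fixed $\varepsilon>0$. Then w.h.p. every solution $\hat X$ of MatchLift satisfies $\langle\hat X,X^{\rm gt}\rangle=o(1)\,\|X^{\rm gt}\|_F^2$.*

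The *unrelaxed program* maximizes the same objective over the matrices with $X_{ij}=U_iU_j^\top$ for permutation matrices $U_i$.

**Theorem 3 (Pairwise Maps Suffice).** *Fix $\varepsilon\in(0,1)$.*

*(a) There is a constant $C_\varepsilon$ with the following property. Under (1) and (II), if $\Delta^2\ge(4+\varepsilon)\log n+C_\varepsilon\log m$, then w.h.p. $X^{\rm gt}$ is the unique solution of the unrelaxed program.*

*(b) Suppose that the $\Pi_i$ are independent and uniform, and that $\Delta^2\le(4-\varepsilon)\log n$. Then every estimator of $X^{\rm gt}$ fails w.h.p., even if it is given $\mu$ and all the $Y_i$. This part needs neither (1) nor a regime.*

*Proof of Theorems 2 and 3.* See Appendix B. Part (b) is the standard oracle bound, included as a benchmark. ∎

These results answer the questions of Section 1.

1. **Dense Error Correction Survives.** Matching two objects in isolation requires $\Delta^2$ of order at least $\sqrt{d\log m}$ in the worst case [7]. In regime (II), MatchLift reads only the failed pairwise attempts, yet its threshold does not involve $d$.
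2. **The Matcher Affects Only the Number of Objects Needed.** It enters the threshold only through the product $\eta n$. In regime (II), a matcher that reports just the highest-scoring pair has the same threshold as the assignment matcher.
3. **More Objects Do Not Cure Crowding.** Take the assignment matcher, $n=d^2$, $m=\lceil\log^2n\rceil$ and $\mu_s=\Delta e_s/\sqrt2$ with $\Delta^2=5\log n$. The unrelaxed program is exact, while MatchLift puts vanishing weight on the truth.

### 4.3 Comparison with Prior Approaches

- **Independent Outliers.** In [1], a large enough collection always suffices. Here the errors contain a multiple of the Gram matrix of the descriptor noise. This component has rank at most $d$, and its eigenvalues grow linearly in $n$, as the signal does. Crowding measures exactly when a fractional solution can profit from it.
- **Gaussian Mixtures.** For $m=2$, the difference of the two rows of an object is a sample from a symmetric two-component mixture. Setting $\eta=1$ in $\mathrm{SNR}=4\log n$ gives the optimal threshold of [13] for raw data. Pairwise assignments therefore cost exactly a factor $\pi/2$ in the term $d/n$. For growing $m$, the sufficient conditions of [14, 15] use only the minimum separation, whereas the sharp condition here depends on the geometry of the whole template.

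## 5 Conclusions

MatchLift corrects dense errors made by an actual matcher, and its threshold is determined by the separation and crowding of the template and the efficiency of the matcher. Our results do not cover partially similar objects, low-dimensional descriptors, or growing $m$ with $n<md/\kappa^2$. Under partial similarity the feasible blocks are no longer doubly stochastic, so further features of the matcher may enter the threshold.

## Appendix A: Proof of Theorem 1

We linearize the matcher, expand the objective around the ground truth, and then treat the two directions.

### A.1 Preliminaries and Notation

By label invariance we may take $\Pi_i=I$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, uniformly over indices and feasible $X$. The exponent in $L^{O(1)}$ is always absolute and independent of $c_0$. Put
$$a=\frac{\Delta^2}{\sqrt d},\qquad\rho=\frac{2d}{\eta n\Delta^2},\qquad\beta=\frac{L^2}{\sqrt d}.$$
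Then $d^{-1/2}\le a\le L^{-c_0}$ and $\mathrm{SNR}=\Delta^2/(1+\rho)$. In regime (II), $d\le n$ and $\rho\le2/\Delta^2=o(1)$. Whenever $\mathrm{SNR}\ge\log n$,
$$\Delta^4\ge2d\log n/n.\tag{2}$$

Call $y\in\mathbb R^{m\times d}$ *typical* if $\|y\mu^\top/\sqrt d\|_F$ and $\|yy^\top/d-I\|_F$ are at most $L^5a$. Entrywise Gaussian and Bernstein bounds show that, with probability $1-O(n^{-2})$, all $Y_i$ are typical and
$$\|Y_iY_j^\top/d\|_F\le L^5a\quad(i\ne j),\qquad\|G_iG_j^\top/d-\delta_{ij}I\|\le\beta\quad(\text{all }i,j).\tag{3}$$

Define symmetric block matrices $A,R,W$, with zero diagonal blocks, by
$$A_{ij}=\frac{\sqrt d}{\kappa}PX^{\rm in}_{ij}P=PY_iY_j^\top P+R_{ij},\qquad W_{ij}=G_iG_j^\top+R_{ij}\qquad(i\neq j).$$
By Section 3.1, MatchLift maximizes $f(X)=\langle A,X-X^{\rm gt}\rangle$.

**Lemma 2.** *Let $i,j,l$ be distinct and let $H$ be centered.*

*(a) If $Y_i$ is typical, then $\|\mathbb E[A_{ij}\mid Y_i]-PY_i\mu^\top P\|_F\le L^{O(1)}a\Delta^2=o(\Delta^2)$.*

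*(b) If $Y_i$ is typical, then $\operatorname{Var}(\langle A_{ij},H\rangle\mid Y_i)=(1+o(1))(d/\eta)\|H\|_F^2$. If also $Y_l$ is typical and $\|Y_iY_l^\top/d\|_F\le L^5a$, then the covariance of $\langle A_{ij},H\rangle$ and $\langle A_{lj},H\rangle$ given $Y_i,Y_l$ is $o(d/\eta)\|H\|_F^2$.*

*(c) In regime (II), and in regime (I) when $\mathrm{SNR}\ge\log n$, we have $\|R\|=o(n\Delta^2)$.*

*Proof.* See Appendix C.2. ∎

The noise seen by object $i$ is described by
$$N_i=G_i\mu^\top+\frac1n\sum_jW_{ij},\qquad V_i=\frac1n\sum_{j\ne i}\big(A_{ij}-\mathbb E[A_{ij}\mid Y_i]\big).$$
For centered $H$ we have $\langle W_{ij},H\rangle=\langle A_{ij}-Y_i\mu^\top-\mu G_j^\top,H\rangle$. The entries of $\frac1n\sum_{j\ne i}\mu G_j^\top$ are $O(L\Delta\sqrt{\log n/n})=o(\Delta^2)$. So Lemma 2(a) gives
$$\langle N_i,H\rangle=\langle G_i\mu^\top+V_i,H\rangle+o(\Delta^2)\|H\|_1 .\tag{4}$$
Given $Y_i$, the terms of $V_i$ are i.i.d. and bounded. By Hoeffding's inequality,
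$$\text{in regime (II), all entries of all }V_i\text{ are }O(\sqrt{\log n})=o(\Delta^2).\tag{5}$$

For a doubly stochastic $B$, define its cost
$$\mathsf c(B)=\langle\mu\mu^\top,I-B\rangle=\tfrac12\sum_{s,t}B_{st}\Delta_{st}^2\ \ge\ \tfrac12\Delta^2\operatorname{tr}(I-B).$$
Let $\nu_i$ be the least $\nu\ge0$ such that $\langle N_i,B-I\rangle\le\nu\,\mathsf c(B)$ for all doubly stochastic $B$, and let $\bar\nu=\frac1n\sum_i\nu_i$.

**Lemma 3.** *Fix $0<x<x'<1$ and put $z(x)=\sum_s\exp\big(-\frac{x^2\Delta_s^2}{8(1+\rho)}\big)$. If $z(x)=o(1)$, then w.h.p. $\nu_i\le x'$ for all but $o(n)$ indices $i$. If $z(x)=o(n^{-1/2})$, then w.h.p. $\nu_i\le x'$ for all $i$.*

*Proof.* See Appendix C.4. ∎

### A.2 Optimality and Uniqueness Condition

Factor a feasible $X$ as $X_{ij}=U_iU_j^\top$. Put $\bar U=\frac1n\sum_iU_i$ and $E_i=U_i-\bar U$, and let $E$ and $G$ stack the $E_i$ and the $G_i$ vertically. Section 3.1 shows that $E_i=PE_i$, and that $B_i=U_i\bar U^\top$ and $\bar B=\bar U\bar U^\top$ are doubly stochastic. Expanding $U_iU_j^\top$ gives
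$$X_{ij}-I=(B_i-I)+(B_j-I)^\top+(I-\bar B)+E_iE_j^\top,\qquad\sum_iE_iE_i^\top=n(I-\bar B).\tag{6}$$

Let $q_i=\|\mu^\top E_i\|_F^2$ and $q=\sum_iq_i$. From (6), including its case $i=j$,
$$q=n\,\mathsf c(\bar B),\qquad2\,\mathsf c(B_i)=q_i+q/n,\qquad\|E\|_F^2\le2q/\Delta^2 .\tag{7}$$
In particular, $q=0$ only for $X=X^{\rm gt}$.

Each $X_{ij}-I$ is centered and vanishes for $i=j$. Therefore
$$f(X)=\sum_{i,j}\langle\mu\mu^\top+G_i\mu^\top+\mu G_j^\top+W_{ij},\,X_{ij}-I\rangle .$$
With $\bar W=n^{-2}\sum_{i,j}W_{ij}$, identity (6) turns this into
$$\frac{f(X)}n=-q+2\sum_i\langle N_i,B_i-I\rangle+n\langle\bar W,I-\bar B\rangle+\frac1n\langle R,EE^\top\rangle+\mathcal Q,\tag{8}$$
where
$$\mathcal Q=\frac1n\sum_{i\ne j}\langle G_iG_j^\top,E_iE_j^\top\rangle\le\frac1n\|G^\top E\|_F^2 .$$

Suppose that Lemma 2(c) applies. The contribution of $R$ to $\bar W$ has norm at most $\|R\|/n$. The remaining contribution has expected squared Frobenius norm at most $2m^2d/n^2$, which is $o(\Delta^4)$ by (II) or (2). Thus $\|\bar W\|=o(\Delta^2)$. By (6) and (7), the third and fourth terms of (8) are then $o(q)$. Using the definition of $\nu_i$, we obtain
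$$\frac{f(X)}n\le-(1-\bar\nu-o(1))\,q+\sum_i\nu_iq_i+\mathcal Q .\tag{9}$$
Exactness and uniqueness follow if the right side is negative whenever $q>0$.

### A.3 Proof of Part (a)

The numbers $y_s=\Delta_s^2/(1+\rho)$ are at least $y_0=(4+\varepsilon)\log n$. Moreover, $\sum_s1/y_s=O(1)$. This is immediate in regime (I), and follows from Lemma 1 and $\rho=o(1)$ in regime (II). For fixed $x>0$ and large $n$, the function $ye^{-x^2y/8}$ decreases on $[y_0,\infty)$. Hence
$$z(x)\le O(1)\,y_0e^{-x^2y_0/8}=n^{-x^2(4+\varepsilon)/8+o(1)} .$$
Lemma 3 with $x$ near $1$ gives $\max_i\nu_i\le1-\varepsilon_1$ w.h.p., where $\varepsilon_1>0$ depends only on $\varepsilon$. Lemma 3 with arbitrarily small $x$ then gives $\bar\nu=o(1)$.

Let $\mathcal B=\{i:\nu_i>\sqrt{\bar\nu}\}$, so that $|\mathcal B|=o(n)$, and let $\mathcal G$ be its complement. Split $q=q_{\mathcal G}+q_{\mathcal B}$ accordingly. Then (9) yields
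$$f(X)/n\le-q_{\mathcal G}-\varepsilon_1q_{\mathcal B}+\mathcal Q+o(q).$$
It remains to prove
$$\mathcal Q\le(1-\varepsilon/2)\,q_{\mathcal G}+o(q).\tag{10}$$

**Regime (I).** We have $\|GG^\top-dI\|=O(n+\sqrt{nd})$, and deleting the diagonal blocks at most doubles this norm. By (7), $\mathcal Q\le O(1+\sqrt{d/n})\,q/\Delta^2$. This is $o(q)$ by (1) and (2).

**Regime (II).** Let $D_*$ attain $\Gamma$, and set $D=(1-\frac\varepsilon2)D_*+\frac{\varepsilon\Delta^2}4P$. This matrix is admissible, with $\operatorname{tr}D^+\le1-\varepsilon/2$ and $\|D^+\|=o(1)$. Put $p_i=\|D^{1/2}E_i\|_F^2$. Since $X_{ij}$ is doubly stochastic,
$$\|D^{1/2}(E_i-E_j)\|_F^2=\sum_{s,t}X_{ij}(s,t)(D_{ss}+D_{tt}-2D_{st})\le2\,\mathsf c(X_{ij})=\|\mu^\top(E_i-E_j)\|_F^2 .$$
Summing over all pairs gives $\sum_ip_i\le q$. Summing over pairs in $\mathcal G$, and using $\sum_{\mathcal G}E_i=-\sum_{\mathcal B}E_i$, gives
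$$\sum_{i\in\mathcal G}p_i\le q_{\mathcal G}+\frac1{|\mathcal G|}\Big\|\sum_{i\in\mathcal B}D^{1/2}E_i\Big\|_F^2\le q_{\mathcal G}+\frac{|\mathcal B|}{|\mathcal G|}\,q .\tag{11}$$

For a fixed matrix $M$ and a standard Gaussian matrix $G'$ with $d$ columns, the Chevet–Gordon inequality states that $\mathbb E\|MG'\|\le\|M\|_F+\|M\|\sqrt d$. Also, $\|MG'\|$ exceeds its mean by $u\|M\|$ with probability at most $e^{-u^2/2}$ (see [21] for both facts).

Apply these with $M=I_{|\mathcal I|}\otimes(D^+)^{1/2}$ and $u=2\sqrt n$, and take a union bound over the $2^n$ sets $\mathcal I\subseteq[n]$. Since $d\le n$ and $E_i=PE_i$, w.h.p. every $\mathcal I$ satisfies
$$\Big\|\sum_{i\in\mathcal I}G_i^\top E_i\Big\|_F\le\Big(\sqrt{(1-\varepsilon/2)|\mathcal I|}+o(\sqrt n)\Big)\Big(\sum_{i\in\mathcal I}p_i\Big)^{1/2}.$$
For $\mathcal I=\mathcal B$ the right side is $o(\sqrt{nq})$. Combining this with the case $\mathcal I=\mathcal G$ and (11) proves (10). ∎

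### A.4 Proof of Part (b): Low Signal-to-Noise Ratio

Let $\Pi$ transpose a closest pair of template points, and put $H=\Pi-I$. Then $\mathsf c(\Pi)=\Delta^2$ and $\|H\|_F^2=4$. The variables $g_i=\langle G_i\mu^\top,H\rangle$ are i.i.d. $N(0,2\Delta^2)$.

Let $X^{(i)}$ be the feasible matrix obtained from $X^{\rm gt}$ by relabeling object $i$ with $\Pi$. By Lemma 2(a),
$$\frac{f(X^{(i)})}{2n}=g_i+\langle V_i,H\rangle-(1+o(1))\Delta^2 .$$
Since $\mathrm{SNR}\le(4-\varepsilon)\log n$, it suffices to show that
$$\max_i\big(g_i+\langle V_i,H\rangle\big)\ge(1-o(1))\sqrt{4\Delta^2(1+\rho)\log n}=(1-o(1))\,\Delta^2\sqrt{\frac{4\log n}{\mathrm{SNR}}} .\tag{12}$$
In regime (II) this follows from (5) and $\rho=o(1)$.

In regime (I), put $\tau^2=4d/(\eta n)=2\rho\Delta^2$ and fix a set $\mathcal I$ of $\lfloor n/\log n\rfloor$ objects. For $i\in\mathcal I$, let $\xi_i$ be the part of $\langle V_i,H\rangle$ coming from $j\notin\mathcal I$. By Hoeffding's inequality given $Y_i$, the other part is $O(\tau)$, uniformly in $i$.

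Condition on $(Y_i)_{i\in\mathcal I}$, assumed typical and satisfying (3). Then $\xi=(\xi_i)$ is a sum of $n-|\mathcal I|$ i.i.d. mean-zero vectors with entries $O(\tau/\sqrt n)$. By Lemma 2(b), its covariance is entrywise within $\delta\tau^2$ of $\tau^2I$, for a deterministic $\delta=o(1)$.

We use the central limit theorem of [22, Proposition 2.1]. For a normalized sum of $k$ independent mean-zero vectors in $\mathbb R^p$, with bounded entries and variances bounded below, it states that the probability of any rectangle is within $O((\log^7(pk)/k)^{1/6})$ of its value under the Gaussian law with the same covariance. We may therefore treat $\xi$ as Gaussian when bounding $\mathbb P(g_i+\xi_i\le u\text{ for all }i\in\mathcal I)$.

By Slepian's inequality, this probability can only increase if $\xi_i$ is replaced by
$$\tau\sqrt\delta\,\zeta_0+\sqrt{\operatorname{Var}\xi_i-\delta\tau^2}\;\zeta_i=\tau\zeta_i+o(\tau\sqrt{\log n}),$$
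where the $\zeta$'s are independent standard Gaussians. Without the conditioning, the variables $g_i+\tau\zeta_i$ are i.i.d. $N(0,2\Delta^2(1+\rho))$. Their maximum over $\mathcal I$ gives (12). ∎

### A.5 Proof of Part (b): Construction of a Fractional Competitor

Suppose that $\Gamma\ge1+\varepsilon$. Since $\Gamma\le2m/\Delta^2$, we have $m\to\infty$, so regime (II) holds. Take $D$ and $\Lambda$ from Lemma 1, and set
$$\Theta_i=\frac{D^+G_i}{\sqrt d},\qquad\Lambda'=\Lambda+m\beta\|\Lambda\|P,\qquad\alpha=\frac1{(1+m\beta)\|\Lambda\|}.$$
Define $X_{ii}=I$ and
$$X_{ij}=I-\alpha\Lambda'+\alpha\Theta_i\Theta_j^\top\qquad(i\ne j).$$

**Feasibility.** We have $\alpha\Lambda'\preceq P$, and (3) gives $\Theta_i\Theta_i^\top\preceq(1+\beta)\Lambda\preceq\Lambda'$. With $\Theta$ stacking the $\Theta_i$,
$$X-\tfrac1m\mathbf 1\mathbf 1^\top=\mathbf 1_n\mathbf 1_n^\top\otimes(P-\alpha\Lambda')+\alpha\Theta\Theta^\top+\alpha\operatorname{Diag}\big(\Lambda'-\Theta_i\Theta_i^\top\big)_{i}\succeq0 .$$
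For $i\ne j$, (3) bounds the entries of $\alpha\Theta_i\Theta_j^\top$ in absolute value by $\alpha\beta\|\Lambda\|\le1/m$. The off-diagonal entries of $I-\alpha\Lambda'$ are at least $\alpha\beta\|\Lambda\|$, and its diagonal entries are at least $1/m$. Hence $X\ge0$.

**Value.** Using $\|\Lambda\|\le\Gamma^2$ and $\Gamma\Delta^2\le2m$,
$$\langle\Lambda',\mu\mu^\top\rangle\le\Gamma+m^2\beta\Gamma^2L^2\Delta^2=(1+o(1))\Gamma .$$
Since $\Lambda'$ is a Laplacian with nonnegative weights, $\operatorname{tr}\Lambda'\le2\langle\Lambda',\mu\mu^\top\rangle/\Delta^2=O(\Gamma/\Delta^2)$. Put $\bar Y=\frac1n\sum_iY_i$. Because $\Theta_i\Theta_i^\top\preceq\Lambda'$,
$$\frac{f(X)}\alpha=\sum_{i\ne j}\langle Y_iY_j^\top+R_{ij},\Theta_i\Theta_j^\top-\Lambda'\rangle\ge\Big\|\sum_iY_i^\top\Theta_i\Big\|_F^2-n^2\|\Lambda'^{1/2}\bar Y\|_F^2-2n\|R\|\operatorname{tr}\Lambda' .$$
We bound the three terms in turn.

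- The $d\times d$ matrix in the first term has trace $d^{-1/2}\sum_i\langle G_i+\mu,D^+G_i\rangle$. By (3) and $\|D^+\mu\|_F^2=\Gamma$, this equals $(1+o(1))n\sqrt d\,\Gamma$. So the first term is at least $(1-o(1))n^2\Gamma^2$.
- We have $\mathbb E\|\Lambda'^{1/2}(\bar Y-\mu)\|_F^2=\frac dn\operatorname{tr}\Lambda'=o(\Gamma)$. So the second term is at most $(1+o(1))n^2\Gamma$.
- The third term is $o(n^2\Gamma)$ by Lemma 2(c).

Therefore, w.h.p.,
$$f(X)\ge\alpha n^2\big(\Gamma^2-\Gamma-o(\Gamma^2)\big)>0 .\tag{13}$$
This completes the proof of Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Put $\theta=\Delta^2/2\le(1-\varepsilon/2)m$. Then $m\to\infty$, regime (II) holds, and $P\mu\mu^\top P=\theta P$. In Section A.5 we have $\Gamma=(m-1)/\theta$ and $\alpha=(1-o(1))\theta^2$, so (13) gives
$$f(\hat X)\ge n^2m\,(m-\theta-o(m)).$$

For an upper bound, apply (8) to $\hat X$. Let $b=\langle\hat X,X^{\rm gt}\rangle/(n^2m)=\operatorname{tr}\bar B/m$. Then $\|E\|_F^2=nm(1-b)$ and $q=\theta\|E\|_F^2$. Since $d\le n$, we have $\|G\|^2\le(1+o(1))nm$, and hence $\mathcal Q\le(1+o(1))m\|E\|_F^2$.

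The entries of $G_i\mu^\top P$ are Gaussian with variance at most $\theta$, so their largest absolute value has mean $O(\sqrt{\theta\log m})=o(m)$. Since $\|B_i-I\|_1\le2m$, (4) and (5) show that the second term of (8) is $o(nm^2)$. The third and fourth terms are $o(q)$. Thus
$$f(\hat X)\le n^2m\big((m-\theta)(1-b)+o(m)\big).$$
The two bounds force $b=o(1)$. ∎

### B.2 Proof of Theorem 3

**(a)** Since $\rho=o(1)$, for large $n$ we have $\mathrm{SNR}\ge(4+\varepsilon/2)\log n+\frac12C_\varepsilon\log m$. So for every fixed $x\ge4/\sqrt{C_\varepsilon}$,
$$z(x)\le me^{-x^2\mathrm{SNR}/8}\le n^{-x^2(4+\varepsilon/2)/8}.$$
For large $C_\varepsilon$, Lemma 3 gives $\max_i\nu_i\le1-\varepsilon_1$ and $\bar\nu\le\varepsilon_1/4$ w.h.p., where $\varepsilon_1>0$ depends only on $\varepsilon$.

Now let the $U_i$ be permutation matrices. A column $e$ of $E$ is determined by the position of the one in that column of each $U_i$, so there are at most $m^n$ possible columns. For each of them,
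$$\mathbb P\big(\|G^\top e\|>(\sqrt d+2\sqrt{n\log m})\|e\|\big)\le m^{-2n}.$$
By a union bound, $d\le n$ and (7), w.h.p. all such $X$ satisfy
$$\mathcal Q\le11\log m\,\|E\|_F^2\le22q/C_\varepsilon .$$
For large $C_\varepsilon$ this is at most $\varepsilon_1q/4$. Then (9) gives $f(X)<0$ unless $X=X^{\rm gt}$.

**(b)** Reveal $\Pi_1$ as well, so that recovering $X^{\rm gt}$ means recovering every $\Pi_i$. The optimal estimator maximizes $\langle Y_i,\Pi\mu\rangle$ over $\Pi$ for each $i\ge2$. It errs if $g_i>\Delta^2$, with $g_i$ as in Section A.4. W.h.p. $\max_{i\ge2}g_i=(2+o(1))\Delta\sqrt{\log n}>\Delta^2$. ∎

## Appendix C: Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 1

Every admissible $D$ satisfies
$$m\operatorname{tr}D=\sum_{s<t}(D_{ss}+D_{tt}-2D_{st})\le\sum_{s<t}\Delta_{st}^2 .$$
Since $\operatorname{tr}D^+$ diverges as $D$ becomes singular on $\mathbf 1^\perp$, the minimum is attained. For equidistant points, the display and $\operatorname{tr}D\cdot\operatorname{tr}D^+\ge(m-1)^2$ show that $\frac{\Delta^2}2P$ is optimal.

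For $w=e_s-e_t$, Cauchy–Schwarz gives $1=(w^\top e_s)^2\le(w^\top Dw)D^+_{ss}\le\Delta_{st}^2D^+_{ss}$. This proves the lower bound on $\Gamma$. For the upper bound, let $M=\operatorname{Diag}(\Delta_s^2/2)$. Then $PMP$ is admissible and $(PMP)^+\preceq PM^{-1}P$.

The distance constraints are affine in $D$, and the gradient of $\operatorname{tr}D^+$ on $\mathbf 1^\perp$ is $-(D^+)^2$. The KKT conditions therefore give weights $w_{st}\ge0$, supported on the tight constraints, with
$$(D^+)^2=\sum_{s<t}w_{st}(e_s-e_t)(e_s-e_t)^\top .$$
Hence $\langle\Lambda,\mu\mu^\top\rangle=\sum_{s<t} w_{st}\Delta_{st}^2=\langle\Lambda,D\rangle=\Gamma$. ∎

### C.2 Proof of Lemma 2

**Step 1: Symmetry.** If the law of $S$ is invariant under column permutations, then $\mathbb E\Phi(S)=0$, because the rows of $\Phi$ sum to zero.

The centered matrices form an absolutely irreducible representation of the group of row and column permutations, and this representation occurs once in $\mathbb R^{m\times m}$. The maps $B\mapsto\mathbb E[\Phi(Z)\langle Z,B\rangle]$ and $B\mapsto\mathbb E[\Phi(Z)\langle\Phi(Z),B\rangle]$ commute with the group and take centered values. By Schur's lemma, both are multiples of $B\mapsto PBP$. Taking traces identifies the multiples:
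$$\mathbb E[\Phi(Z)\langle Z,B\rangle]=\kappa PBP,\qquad\mathbb E\langle\Phi(Z),B\rangle^2=v\|PBP\|_F^2 .\tag{14}$$
Let $\bar\Phi$ be the mean of $\Phi$ over its internal randomness, and put $\Psi(S)=\bar\Phi(S)-\kappa PSP$. Then $\Psi$ has no Hermite components of degree $0$ or $1$.

**Step 2: Gaussian perturbation.** Let $p\le2m^2$, and let $\varphi:\mathbb R^p\to\mathbb R$ satisfy $|\varphi(x)|\le L^{O(1)}(1+\|x\|)^4$. Let $g(b,\Xi)$ be its mean under $N(b,I+\Xi)$, and put $\delta=\|b\|+\|\Xi\|_F$.

Differentiating the Gaussian density $k$ times in $b$ and $l$ times in $\Xi$ multiplies it by a polynomial in $x-b$ of degree at most $k+2l$, whose coefficients are polynomial in $(I+\Xi)^{-1}$. This has two consequences.

- On $\{\delta\le1/2\}$, the derivatives of $g$ of order at most three are bounded by $L^{O(1)}$.
- If $\varphi$ is orthogonal under $N(0,I)$ to all polynomials of degree at most four, then $g$ and its first two derivatives vanish at the origin. In that case $|g|\le L^{O(1)}(\delta^3+\delta^4)$ for all $\delta$, using the growth bound on $\varphi$ when $\delta>1/2$.

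**Step 3: Parts (a) and (b).** Given $Y_i=y$, the matrix $S_{ij}$ is Gaussian with mean $y\mu^\top/\sqrt d$ and independent columns of covariance $yy^\top/d$. For typical $y$, this law has $\delta\le L^{O(1)}a$.

View $\mathbb E\Psi(S_{ij})$ as a function of the mean and the common column covariance. By Step 1 it vanishes whenever the mean is zero, and its derivative in the mean vanishes at the standard law. Taylor's theorem gives $\|\mathbb E[\Psi(S_{ij})\mid Y_i]\|_F\le L^{O(1)}a^2$. Multiplying by $\sqrt d/\kappa$ proves (a).

In (b), the conditional law of $(S_{ij},S_{lj})$ also has $\delta\le L^{O(1)}a$. By Step 2, the variance of $\langle\Phi(S_{ij}),H\rangle$ and its covariance with $\langle\Phi(S_{lj}),H\rangle$ are within $L^{O(1)}a\|H\|_F^2$ of their values under the standard law. These values are $v\|H\|_F^2$ and $0$. Since $v\ge\kappa^2\ge L^{-2}$, multiplying by $d/\kappa^2$ proves (b).

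**Step 4: The population operator.** Let $T$ be the integral operator with kernel $\Psi(yy'^\top/\sqrt d)$, acting on square-integrable $\mathbb R^m$-valued functions of $Y_1$. We claim that
$$\|T\|\le L^{O(1)}a^{3/2}.\tag{15}$$
Write $\Psi=\Psi_2+\Psi_3$, where $\Psi_2$ is the Hermite component of degree two, and split $T=T_2+T_3$ accordingly. Explicitly,
$$\Psi_2(S)=\sum_{s,t,u,w}C_{stuw}(S_{st}S_{uw}-\delta_{su}\delta_{tw}),\qquad C_{stuw}=\tfrac12\mathbb E[\Psi(Z)Z_{st}Z_{uw}].$$
The matrix $Z^\top Z$ is invariant under row permutations, and $\Psi$ averages to zero over them. So $\sum_sC_{stsw}=0$, and likewise $\sum_tC_{stut}=0$. With $M_{su}(y)=y_sy_u^\top-\delta_{su}I_d$, these cancellations give
$$\Psi_2(yy'^\top/\sqrt d)=\frac1d\sum_{s,t,u,w}C_{stuw}\langle M_{su}(y),M_{tw}(y')\rangle .$$
Expanding $Y_1=\mu+G_1$ shows that, for a fixed $d\times d$ matrix $H$, the variable $\langle M_{su}(Y_1),H\rangle$ has root mean square $O(L^2\Delta^2)\|H\|_F$. Each scalar kernel in the sum is the composition of one such linear map of $H$ with the adjoint of another, so it has operator norm $O(L^4\Delta^4)$. Hence $\|T_2\|\le L^{O(1)}a^2$.

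The operator $T_3T_3^*$ has kernel
$$K_3(y,y')=\mathbb E\big[\Psi_3(yY_3^\top/\sqrt d)\,\Psi_3(y'Y_3^\top/\sqrt d)^\top\big].$$
Under the standard law of $(S,S')$, each entry of $\Psi_3(S)\Psi_3(S')^\top$ is orthogonal to all polynomials of degree at most five. Step 2 gives $\|K_3(y,y')\|_F\le L^{O(1)}(\delta^3+\delta^4)$, where $\delta=\delta(y,y')$ refers to the joint law of the two score matrices.

At $(y,y')=(Y_1,Y_2)$, the entries of $b$ and $\Xi$ are Gaussian polynomials of degree at most two, with root mean square at most $L^{O(1)}a$. Thus $(\mathbb E\delta^8)^{1/8}\le L^{O(1)}a$, and
$$\|T_3\|^2\le(\mathbb E\|K_3(Y_1,Y_2)\|_F^2)^{1/2}\le L^{O(1)}a^3 .$$
This proves (15).

**Step 5: Part (c).** We pass from $T$ to the sample by the following lemma.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let $K$ be a matrix-valued kernel with integral operator $T_K$. Suppose that $K(y',y)=K(y,y')^\top$ and $\mathbb E\|K(y,Y_1)\|_F^4\le\sigma^4$ for almost all $y,y'$. Then*
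$$\mathbb E\big\|[K(Y_i,Y_j)1_{i\ne j}]_{i,j}\big\|\le O(n\sqrt{\log n})\,\|T_K\|+o(\sqrt{n\log n})\,\sigma,$$
*where the implied bounds depend only on $n$.*

*Proof.* See Appendix C.3. ∎

Apply Lemma 4 to the kernel of $T$, set to zero unless both arguments are typical. This restriction does not increase the operator norm, and w.h.p. it does not change the sample matrix. Since $\|\Psi(S)\|_F\le\sqrt m+\kappa\|S\|_F$ and $\kappa^2\le1/(m-1)$, we may take $\sigma=O(\sqrt m)$.

Given the objects, the blocks $\Phi(S_{ij})-\bar\Phi(S_{ij})$ with $i<j$ are independent, have mean zero and have norm at most two. Hoeffding's inequality and a $1/4$-net of the unit sphere bound the norm of the matrix they form by $O(\sqrt{nm})$. Altogether,
$$\frac{\|R\|}{n\Delta^2}\le L^{O(1)}a^{1/2}+o(1)\sqrt{\frac{md\log n}{\kappa^2n\Delta^4}} .$$
The square root is bounded in regime (II) by (1), and in regime (I) by (2). ∎

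### C.3 Proof of Lemma 4

We combine the standard decoupling argument with the following inequality. If $H_1,\dots,H_n$ are i.i.d. positive semidefinite operators with $\operatorname{tr}H_j\le b$, then for $u>0$,
$$\mathbb E\Big\|\sum_jH_j\Big\|\le e^u\big(n\|\mathbb EH_1\|+b\big)+\frac bu\log(2n+2).\tag{16}$$
Indeed, [23, Theorem 7.2.1] bounds the left side by $\frac{e^u-1}u\|M\|+\frac bu\log(2\operatorname{tr}M/\|M\|)$ for any $M\succeq n\mathbb EH_1$. Take $M$ to be $n\mathbb EH_1$ plus $b$ times a rank-one projection. The infinite-dimensional case follows by compression and monotone convergence.

The matrix in the lemma is four times the average, over all $\mathcal I\subseteq[n]$, of its restriction to the blocks in $\mathcal I\times\mathcal I^c$. Its expected norm is therefore at most $4\mathbb E\|\mathbf K\|$, where $\mathbf K=[K(Y_i,Y'_j)]_{i,j\le n}$ and $Y'$ is an independent copy of the sample. Let $\mathbf K_i$ be the $i$th block row of $\mathbf K$.

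Let $J_j$ be the linear map sending a vector $x$ to the function $K(\cdot,Y_j')x$. Then $\operatorname{tr}J_jJ_j^*\le\sigma^2$ and $\mathbb EJ_jJ_j^*=T_KT_K^*$. Moreover,
$$\omega:=\big\|\mathbb E[\mathbf K_1^\top\mathbf K_1\mid Y']\big\|=\big\|[J_j^*J_l]_{j,l}\big\|=\Big\|\sum_jJ_jJ_j^*\Big\| .$$
By (16) with $u=\frac12\log\log n$,
$$\mathbb E\omega\le n\sqrt{\log n}\,\|T_K\|^2+O\Big(\frac{\sigma^2\log n}{\log\log n}\Big).$$

Put $r_i=\|\mathbf K_i\|_F^2$. Conditionally on $Y'$, apply (16) to $H_i=\mathbf K_i^\top\mathbf K_i1\{r_i\le2n\sigma^2\}$ with $u=\frac12\log\log\log n$. Averaging over $Y'$ gives
$$\mathbb E\Big\|\sum_iH_i\Big\|\le n^2\log n\,\|T_K\|^2+o(n\log n)\,\sigma^2 .$$

It remains to account for the discarded rows. Given $Y_i$, the variable $r_i$ has mean $\bar r_i\le n\sigma^2$ and variance at most $n\sigma^4$. On the event $r_i>2n\sigma^2$ we have $r_i\le2(r_i-\bar r_i)^2/(n\sigma^2)$. So these rows add at most $2n\sigma^2$ to $\mathbb E\|\mathbf K\|^2$. Taking square roots proves the lemma. ∎

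### C.4 Proof of Lemma 3

By Birkhoff's theorem, and additivity over disjoint cycles, it suffices to test the inequality defining $\nu_i$ on single cycles. Let $\Pi$ be a cycle of length $k\ge2$, and put $H=\Pi-I$. Then
$$\|H\|_1=\|H\|_F^2=2k\le4\,\mathsf c(\Pi)/\Delta^2 ,$$
so the error in (4) is $o(\mathsf c(\Pi))$. The variable $\langle G_i\mu^\top,H\rangle$ is Gaussian with variance $2\,\mathsf c(\Pi)$.

Given a typical $Y_i$, the variable $\langle V_i,H\rangle$ is a sum of independent mean-zero terms bounded by $b=2m\sqrt d/(\kappa n)$. By Lemma 2(b), its variance is at most $(2+o(1))\rho\,\mathsf c(\Pi)$. For $0<u\le1/(1+\rho)$ we have $ub\le b/\rho=m\eta a/\kappa=o(1)$. Bernstein's bound on the moment generating function therefore gives
$$\mathbb E\big[e^{u\langle G_i\mu^\top+V_i,H\rangle}1\{Y_i\text{ typical}\}\big]\le\exp\big((1+o(1))u^2(1+\rho)\,\mathsf c(\Pi)\big).$$

Fix $x''\in(x,x')$ and take $u=x''/(2+2\rho)$. For large $n$,
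$$\mathbb P\big(Y_i\text{ typical},\ \langle G_i\mu^\top+V_i,H\rangle\ge x''\mathsf c(\Pi)\big)\le e^{-\frac{x^2\mathsf c(\Pi)}{4(1+\rho)}}\le\prod_{s\text{ moved by }\Pi}e^{-\frac{x^2\Delta_s^2}{8(1+\rho)}} .$$
The sum over all cycles is at most $\sum_{k\ge2}z(x)^k\le2z(x)^2$ once $z(x)\le1/2$. So the expected number of typical objects for which some cycle has this property is at most $2nz(x)^2$. Markov's inequality and (4) give both assertions. ∎
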